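\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}

\title{\bfseries A Short Proof of Optimality for Sequential Decisions on Language Model Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether an update has changed the accuracy of a language model takes human labels, and a sequential procedure should reach the decision after few draws. Zhou, Xie and Liu gave a lower bound on the expected number of draws and showed that their procedure, SOLD, attains it as the level $\alpha$ tends to zero. We give a short and self-contained proof of this result, for one test and for the three-way decision. Both halves come from the first-order condition for the best bet. It supplies a null process, and Jensen's inequality then gives the lower bound. It also bounds a negative moment of the betting factor, and Ville's inequality then keeps the logarithm of the wealth above a straight line whose intercept is integrable. Every upper bound, in expectation or almost sure, is read off this line. The proof uses no regret bound, duality theorem or overshoot estimate, and it bounds the excess number of draws by $O(\{\log(1/\alpha)\}^{1/2})$, which sharpens the original statements.
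\end{abstract}

\section{Introduction}\label{sec:intro}

An update of a language model may raise its accuracy, lower it or leave it within a tolerance. An automatic judge can predict the outcome on every prompt, but only human labels can confirm which of the three has happened. \citet*{zhou2026} proposed Sequential Decisions with Optimal Labelling Designs (SOLD) for this problem. SOLD draws prompts one at a time and bets on the prediction-powered estimate \citep{angelopoulos2023} of the change in accuracy. Like the method of \citet{hsu2026}, it chooses the sampling probabilities so that the wealth grows as fast as possible, which is the criterion of \citet{kelly1956} and \citet{breiman1961}.

The main result of \citet{zhou2026} is that this choice is asymptotically optimal. At level $\alpha$, a valid procedure based on these estimates needs about $\log(1/\alpha)/\Gamma$ draws, where $\Gamma$ is the best growth rate, and SOLD needs no more. Their Theorem~2 states this for one test and their Theorem~3 for the three-way decision. Four features complicate the upper bound. The design and the bet are learned, and an early base bet can lose its whole stake. The design is mixed with a vanishing amount of uniform sampling, so the payoffs are not identically distributed and need not be uniformly bounded. One decision waits for the later of two rejections. Finally, the design changes after the first of these rejections.

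Results of this kind are known for related problems. For independent and identically distributed observations, \citet{agrawal2025} give a general lower bound, and \citet{waudbysmith2025} obtain the matching upper bound for betting tests from a regret bound and a concentration argument. \citet{saha2026} bound the tail of the rejection time of a plug-in test on a finite alphabet. \citet{sandoval2026} allow a choice among finitely many data sources and control the regret of both the bets and the allocation. Closest to our upper bound, \citet{orabona2026} restricts a mixture of bets to a short interval below the best bet and applies a stopping argument to the resulting drift. His setting is one test with bounded, independent and identically distributed payoffs. None of these results contains the theorem of \citet{zhou2026}. In particular, sharp bounds on two expected rejection times do not by themselves give a sharp bound on the expectation of their maximum.

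We derive the whole theorem from the first-order condition for the best bet, whose factor $f$ satisfies $\E[1/f]\le1$ (Lemma~\ref{lem:best}). Reweighting the draws by $1/f$ gives the lower bound. For the upper bound, we observe that the factor used by SOLD dominates a conditional mean of the payoff of a coin toss between the best bet and a constant. Convexity then bounds its negative moments uniformly over designs (Lemma~\ref{lem:moment}). One application of Ville's inequality turns this into a linear lower bound on the logarithm of the wealth, valid at all times at once (Proposition~\ref{prop:line}). Because that bound holds path by path, the fixed design, the learned design, the almost sure statement and the pair of tests need no separate arguments (Theorem~\ref{thm:main}).

Most of the ingredients are known. The inequality $\E[1/f]\le1$ is the numeraire property of log-optimal bets \citep{bell1980,long1990,larsson2025}, which \citet{waudbysmith2025} and \citet{sandoval2026} also use to control wealth and rejection times. The reweighted distribution is that of \citet{honda2010}. Our lower bound is a direct form of the change of measure of \citet{chernoff1959} and \citet{kaufmann2016}, which \citet{zhou2026} also follow, and waiting for a plug-in estimate to settle goes back to \citet{chernoff1959} as well. The restriction of the mixture to an interval is taken from \citet{orabona2026}, who follows \citet{orabonajun2024}. The use of Ville's inequality for linear boundaries is developed in \citet{howard2020}. Our contribution is the treatment of the uniform sampling in Lemma~\ref{lem:moment} and the reduction of all the upper bounds to one inequality.

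The only other proof of the theorem that we know of is in the supplement of \citet{zhou2026}, which was not available to us. Our comparison therefore rests on their main text. That text invokes a regret bound for the universal portfolio and the identification of the growth rate with an information number, and we need neither. Apart from textbook facts, the only result that we use without proof is Ville's inequality. Section~\ref{sec:method} recalls the procedures, Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their scope. The supplement at the end proves the results in order.

\section{Methodology}\label{sec:method}

The model and the procedures in this section are those of \citet{zhou2026}, in a notation that treats their four tests alike.

\subsection{Problem setup}

A pool has $N$ prompts, and $P$ is uniform on it. Let $u(x)=1$ if prompt $x$ is a candidate for labelling and $u(x)=0$ otherwise, and put $\pi=\E_P[u]$. Each prompt has a fixed outcome $Y(x)\in[-u(x),u(x)]$. The judge gives a fixed distribution $\mathbf p(x)$ on the same interval, with mean $m(x)$. Write $\theta=\E_P[Y]$ and $\mu=\E_P[m]$, and fix a tolerance $0<\delta<\pi$.

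Test $k$ has the null hypothesis $\zeta_k\theta\le\delta_k$, where $(\zeta_k,\delta_k)$ is $(1,\delta)$, $(-1,\delta)$, $(-1,-\delta)$ and $(1,-\delta)$ for $k=1,2,3,4$. The decisions improved, worsened and negligible require the rejection of all tests in $\{1\}$, $\{2\}$ and $\{3,4\}$, respectively. We assume $\theta\ne\pm\delta$, and write $D$ for the correct decision and $K$ for its set of tests, so that $\zeta_k\theta>\delta_k$ for $k\in K$.

The residual, the downside and the gap of test $k$ are
\[
e_k=\zeta_k(Y-m),\qquad h_k=u+\zeta_km,\qquad \Delta_k=\zeta_k\mu-\delta_k .
\]
We drop the index $k$ from these and later quantities when one test is considered. Then
\begin{equation}\label{eq:basic}
h\ge0,\qquad e\ge-h,\qquad|\Delta|\le2,\qquad\E_P[h]-\Delta=\pi+\delta_k\ge\pi-\delta .
\end{equation}

\subsection{Designs and bets}\label{sec:bets}

A design is a function $r\ge0$ with $\E_P[r]=1$. It draws $x$ with probability $Q_r(x)=r(x)/N$, and it is eligible if $r(x)>0$ wherever $h(x)>0$. The design $r_0=u/\pi$ is eligible for every test. An observation $(x,y)$, with $r(x)>0$ and $|y|\le u(x)$, has the payoff
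\[
U=\zeta_k\Big\{\mu+\frac{y-m(x)}{r(x)}\Big\}-\delta_k .
\]
The smallest possible payoff is $-B(r)$, where $B(r)=\max_{x:\,r(x)>0}h(x)/r(x)-\Delta$. It occurs at the first prompt $x$ that attains this maximum, with $y=-\zeta_ku(x)$, and we call this pair the worst observation. Write $\E_r$ for expectation when $X\sim Q_r$ and $y=Y(X)$, in which case $U=\Delta+e(X)/r(X)$. An eligible design omits only prompts with $e\ge0$, so
\begin{equation}\label{eq:mean}
\E_r[U]\le\zeta_k\theta-\delta_k\le2,
\end{equation}
and the first inequality is an equality for $r_0$.

A bet $\lambda\ge0$ is safe if $\lambda B(r)\le1$. Call the pair $(r,\lambda)$ admissible if $\lambda=0$, or if $r$ is eligible and $\lambda$ is safe. Equivalently, $\lambda\ge0$ and
\begin{equation}\label{eq:adm}
\lambda h(x)\le a\,r(x)\quad\text{for all }x,\qquad\text{where }a=1+\lambda\Delta .
\end{equation}
Averaging~\eqref{eq:adm} over $P$ and using~\eqref{eq:basic} and~\eqref{eq:mean} gives
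\begin{equation}\label{eq:bounds}
a\ge\lambda\E_P[h]\ge0,\qquad\lambda\le\frac1{\pi-\delta},\qquad
\max\{a,\E_r[1+\lambda U]\}\le M_0:=1+\frac2{\pi-\delta}.
\end{equation}

The growth rate $G_k(r)$ is the maximum of $g_k(r,\lambda)=\E_r[\log(1+\lambda U)]$ over the bets for which $(r,\lambda)$ is admissible, and a maximiser is a best bet. For the decision $D$ put
\[
\Gamma_D=\min_w\max_r\sum_{k\in K}w_kG_k(r),
\]
where $w$ ranges over the probability vectors on $K$. If $\theta>\delta$, this is $G^\star=\max_rG_1(r)$. For $k\in K$ we have $\E_{r_0}[U]>0$, so a small bet has positive growth under $r_0$. With Jensen's inequality and~\eqref{eq:bounds}, this gives $0<\Gamma_D\le\log M_0$. A subscript $\bar F$, as in $G_{k,\bar F}$, means that $y$ is drawn from a distribution $\bar F(\cdot\mid X)$ on $[-u(X),u(X)]$ instead of being $Y(X)$.

\subsection{Sequential procedures}\label{sec:proc}

Prompts are drawn with replacement. Let $\cF_i$ contain the observations and the randomisation of the first $i$ steps, and let $Q$ be the law of a run on the pool. At step $i$, let $\hat F_i(\cdot\mid x)$ be the point mass at the first label of $x$ if it has one, and $\mathbf p(x)$ if not. Let $\hat\theta_i$ be the mean outcome under $\hat F_i$. A procedure selects a design $r_i'$, and each test takes a best bet $\lambda_i'$ for $r_i'$ under $\hat F_i$. The design $r_i$ and the base bet $\hat\lambda_i$ actually used come from applying the map
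\begin{equation}\label{eq:mix}
\hat r=(1-\varepsilon)r+\varepsilon r_0,\qquad
\hat\lambda=\frac{(1-\varepsilon)\lambda}{d},\qquad d=1+\varepsilon\lambda\Delta=1-\varepsilon+\varepsilon a,
\end{equation}
to $(r_i',\lambda_i')$ with $\varepsilon_i=i^{-1/2}/4$. This map preserves admissibility, because $1+\hat\lambda\Delta=a/d$ and $\hat\lambda h\le(1-\varepsilon)ar/d\le(a/d)\hat r$. With $U_i$ the payoff of the $i$th observation under $r_i$, the wealth is the mixture of \citet{cover1991},
\begin{equation}\label{eq:W}
W_n=\int_0^1\prod_{i\le n}(1-b+b\hat f_i)\,db,\qquad\hat f_i=1+\hat\lambda_iU_i .
\end{equation}

The design of test $k$ is a maximiser of $G_{k,\hat F_i}$ if $\zeta_k\hat\theta_i>\delta_k$, and otherwise it is $r_0$, with the bet $0$. The \emph{single test} runs test 1 with its own design and stops when $W_n\ge1/\alpha$.

\emph{SOLD} runs the four tests on the same draws. A test rejects when its wealth reaches $2/\alpha$, and SOLD stops at the first decision. It selects the design of test 1 if $\hat\theta_i>\delta$ and that of test 2 if $\hat\theta_i<-\delta$. If $|\hat\theta_i|\le\delta$ and one of tests 3 and 4 has rejected, it selects the design of the remaining one. Otherwise it finds a minimiser $w^\star$ in
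\begin{equation}\label{eq:game}
\hat\Gamma=\min_{0\le w\le1}\max_rJ_w(r),\qquad J_w=wG_{3,\hat F_i}+(1-w)G_{4,\hat F_i}.
\end{equation}
It then selects a maximiser of $J_{w^\star}$ whose smaller growth rate is $\hat\Gamma$. If there is none, it randomises between two maximisers so that the two expected growth rates are equal, and hence both equal to $\hat\Gamma$. Proposition~\ref{prop:design} shows that these choices exist. As in the original theorem, SOLD does not stop merely because every candidate has been labelled.

Let $\cN_k$ be the set of laws of a run under which the payoffs of test $k$ satisfy $\E[U_i\mid\cF_{i-1},r_i]\le0$ and $U_i\ge-B(r_i)$ for all $i$. Such a law need not draw from $Q_{r_i}$ or repeat its labels. Ville's inequality \citep{ville1939} states that a nonnegative supermartingale with $S_0=1$ has $\Pr(\sup_nS_n\ge z)\le1/z$ for $z>0$. Under a law in $\cN_k$, each product in~\eqref{eq:W} is such a supermartingale, and so is their average. Hence
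\begin{equation}\label{eq:valid}
\Pr\big(\sup\nolimits_nW_n^{(k)}\ge z\big)\le1/z\qquad\text{under every law in }\cN_k .
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

Section~\ref{sec:one} treats one draw and Section~\ref{sec:line} a whole run of one test. Section~\ref{sec:main} gives the main theorem. Section~\ref{sec:design} shows that the procedures are well defined and recalls the form of their designs.

\subsection{Best bet}\label{sec:one}

\begin{lemma}[First-order condition]\label{lem:best}
Let $\lambda$ be a best bet for an eligible design $r$, and put $f(x)=a+\lambda e(x)/r(x)$ where $r(x)>0$. Then $f>0$ and $\E_r[1/f]\le1$. Let $\tilde Q_r$ put mass $Q_r(x)/f(x)$ on $(x,Y(x))$ for each such $x$, and add the remaining mass to the worst observation. Then $\E_{\tilde Q_r}[U]\le0$.
\end{lemma}

The distribution $\tilde Q_r$ gives the lower bound. For the upper bound we use only that $f$ and $1/f$ have bounded means, however small some of the sampling probabilities are.

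\begin{lemma}[Negative moment]\label{lem:moment}
Suppose that $\E_P[h]>0$, and put $M=\max\{M_0,1+2/\E_P[h]\}$. Let $\lambda$ be a best bet for a design $r$, and let $(\hat r,\hat\lambda)$ be given by~\eqref{eq:mix} with $0\le\varepsilon\le1/4$. Then, for $0<s\le1$, the factor $\hat f=1+\hat\lambda U$ of a draw from $\hat r$ satisfies
\[
\E_{\hat r}[\hat f^{-s}]\le1-s\{G(r)-2M^2(s+\varepsilon)\}.
\]
\end{lemma}

\subsection{Linear bound on the log-wealth}\label{sec:line}

\begin{proposition}[Linear bound]\label{prop:line}
Suppose that $\E_P[h]>0$, and put $C=4M^2+4$. Let the wealth be built by~\eqref{eq:mix} and~\eqref{eq:W} from admissible pairs $(r_i',\lambda_i')$, each selected before its draw, and constants $0\le\varepsilon_i\le i^{-1/2}/4$. Let $\tau<\infty$ and $T'\le\infty$ be stopping times, and let $0<\gamma\le M$. Suppose that, whenever $\tau<i\le T'$,
\begin{equation}\label{eq:good}
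\lambda_i'\text{ is a best bet for }r_i'\qquad\text{and}\qquad\E_Q[G(r_i')\mid\cF_{i-1}]\ge\gamma .
\end{equation}
Then for each $0<s\le1/4$ there is a random variable $R\ge0$ with $\E_Q[R]\le1$ such that, almost surely,
\begin{equation}\label{eq:line}
\log W_n\ge(\gamma-Cs)\,n-\frac{C(1+\tau)+R}{s}\qquad\text{for all integers }0\le n\le T'.
\end{equation}
\end{proposition}

The first $\tau$ steps need only be admissible. Their cost in~\eqref{eq:line} is linear in $\tau$, so only the mean of the learning time will matter.

\subsection{Lower bound and achievability}\label{sec:main}

Write $T_\alpha$ for the number of draws at level $\alpha\in(0,1)$, and put $L=\log(1/\alpha)$. The constants in $O(\cdot)$ do not depend on $\alpha$.

\begin{theorem}[Lower bound and achievability]\label{thm:main}
Suppose that $\theta\ne\pm\delta$ and, in (b)--(d), that $\E_P[h_k]>0$ for $k\in K$.
\begin{enumerate}
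\item[(a)] Take any procedure whose designs are chosen from the past and independent randomisation and are eligible for all tests in $K$. Suppose that its probability of declaring $D$ is at most $\alpha$ under every law in $\bigcup_{k\in K}\cN_k$ and at least $1-\varpi$ under $Q$. Then
\[
\E_Q[T_\alpha]\ge\frac{(1-\varpi)L-\log2}{\Gamma_D}.
\]
If $\theta>\delta$ and only one design $r$ is used, $\Gamma_D$ may be replaced by $G_1(r)$.
\item[(b)] Let $\theta>\delta$, and let $r$ be eligible with $G_1(r)>0$. If test 1 always draws from $r$, uses the base bet $1/B(r)$ in~\eqref{eq:W} and stops when $W_n\ge1/\alpha$, then
\[
\E_Q[T_\alpha]\le\frac L{G_1(r)}+O(1+\sqrt L).
\]
\item[(c)] If $\theta>\delta$, the single test satisfies $\limsup_{\alpha\to0}T_\alpha/L\le1/G^\star$ almost surely, and
\[
\frac{L-\log2}{G^\star}\le\E_Q[T_\alpha]\le\frac L{G^\star}+O(1+\sqrt L).
\]
\item[(d)] SOLD satisfies
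\[
\frac{L-2}{\Gamma_D}\le\E_Q[T_\alpha]\le\frac L{\Gamma_D}+O(1+\sqrt L).
\]
\end{enumerate}
\end{theorem}

Part (a) is Theorems~2(a) and~3(a) of \citet{zhou2026}. Part (b) is their Theorem~2(b), with the remainder $(L\log L)^{1/2}$ reduced to $L^{1/2}$. Parts (c) and (d) show that $\E_Q[T_\alpha]$ is finite for every $\alpha$ and that $\E_Q[T_\alpha]/L$ tends to $1/G^\star$ and $1/\Gamma_D$, respectively. They therefore contain their Theorems~2(c) and~3(b), and add a rate of convergence.

\subsection{Optimal designs}\label{sec:design}

The proof of Theorem~\ref{thm:main} uses only the defining properties of the designs. For completeness we also prove that the designs exist and derive their form, which are the subjects of Proposition~2 and Theorem~1 of \citet{zhou2026}. For part (c) below we follow the Lagrange argument that they outline. Under $\bar F$, write $e=\zeta_k\{y-m(x)\}$ and, with $1/0=\infty$ and $1/\infty=0$,
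\[
\Psi_x(v)=\E_{\bar F}\Big[\log(1+ve)-\frac{ve}{1+ve}\,\Big|\,x\Big],\qquad
v_x(\nu)=\sup\{v\in[0,1/h(x)):\Psi_x(v)\le\nu\}.
\]

\begin{proposition}[Existence and form of the designs]\label{prop:design}
Fix any $\bar F$.
\begin{enumerate}
\item[(a)] Best bets exist, and each $G_{k,\bar F}$ is bounded and upper semicontinuous. The maxima and minima in Section~\ref{sec:method} are attained.
\item[(b)] With $\bar F$ in place of $\hat F_i$, at least one of the two choices described after~\eqref{eq:game} exists.
\item[(c)] Suppose that $\E_P[h]>0$ and that, for some prompt, $e$ is not almost surely zero. Put $\lambda_t=t/(1-t\Delta)$. For $0<t<1/\E_P[h]$ there is $\nu>0$ such that $r^t(x)=t/v_x(\nu)$ is a design, and it is the unique maximiser of $g_{\bar F}(r,\lambda_t)$ over designs with $r\ge th$. For $t=1/\E_P[h]$ put $r^t=th$. If the mean outcome under $\bar F$ violates the null hypothesis, then $g_{\bar F}(r^t,\lambda_t)$ attains its maximum over $t$, and $r^{t^\star}$ maximises $G_{\bar F}$ for every maximiser $t^\star$.
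\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:disc}

The upper bounds use little about how SOLD selects its designs. Every candidate is labelled after an integrable time, and from then on each test that is still needed has an expected growth rate of at least $\Gamma_D$. The handling of ties, the behaviour during learning and the dependence between the two tests play no role.

The constants depend on the pool, and we have not tried to make them small. Like the original theorem, Theorem~\ref{thm:main} counts draws from a fixed pool, and as $\alpha\to0$ most of these draws repeat a label. It says little about the number of distinct labels at a moderate level. We have not treated the supplementary extensions of \citet{zhou2026} to refitted judges and approximate optimisation, or their comparison with Neyman allocation.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
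\section{Supplement: proofs}

\subsection{Proof of Lemma~\ref{lem:best}}

Write $B=B(r)$, which is positive because the safe bets are bounded by~\eqref{eq:bounds}. The bet $\lambda$ maximises $g=g(r,\cdot)$ on $[0,1/B]$. Since $g(\lambda)\ge g(0)=0$ and the pool is finite, $f>0$. Hence $g$ is differentiable at $\lambda$, with $g'(\lambda)=\E_r[U/f]$. Moving towards either end of the interval cannot increase $g$, so
\[
\lambda g'(\lambda)\ge0,\qquad(1-\lambda B)g'(\lambda)\le0 .
\]
As $f=1+\lambda U$, the first expression is the remaining mass $1-\E_r[1/f]$. The second is therefore $\E_r[U/f]-B(1-\E_r[1/f])=\E_{\tilde Q_r}[U]$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Let $f=a+\lambda e/r$. Then $f>0$ and $\E_r[1/f]\le1$, by Lemma~\ref{lem:best} if $r$ is eligible and because $f=1$ if it is not. By~\eqref{eq:bounds}, $1=a-\lambda\Delta\le a+2\lambda\le aM$. Thus
\[
1/M\le a\le M,\qquad 3/4\le d\le M,\qquad\E_r[f]\le M,\qquad G(r)\le M,\qquad M\ge3 .
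\]
Since $1+\hat\lambda\Delta=a/d$, at every prompt with $\hat r>0$ we have
\begin{equation}\label{eq:coin}
d\,\hat r\hat f=a\hat r+(1-\varepsilon)\lambda e=(1-\varepsilon)(ar+\lambda e)+\varepsilon r_0a\ge(1-\varepsilon)rf+\varepsilon r_0a .
\end{equation}
Here $rf$ is read as $0$ where $r=0$, and at such prompts $ar+\lambda e\ge0$ by~\eqref{eq:adm}.

Now generate $X\sim Q_{\hat r}$ by tossing a coin. With probability $1-\varepsilon$, draw $X$ from $Q_r$ and put $V=f(X)/d$. Otherwise draw $X$ from $Q_{r_0}$ and put $V=a/d$. Then~\eqref{eq:coin} says that $\hat f(X)\ge\E[V\mid X]$. The function $z^{-s}$ is convex and decreasing, and the exponential series gives $\exp(-sz)\le1-sz+s^2\exp|z|$ for real $z$. Hence
\[
\E_{\hat r}[\hat f^{-s}]\le\E[V^{-s}]\le1-s\,\E[\log V]+s^2\,\E[V+1/V].
\]
It remains to note that $\E[V+1/V]\le M/d+dM\le2M^2$ and that, as $\log d\le d-1\le\varepsilon M$,
\[
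\E[\log V]=(1-\varepsilon)G(r)+\varepsilon\log a-\log d\ge G(r)-3M\varepsilon\ge G(r)-2M^2\varepsilon .
\]
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:line}}

Put $c=2M^2$. The event $\{\tau<i\le T'\}$ belongs to $\cF_{i-1}$. On this event, apply Lemma~\ref{lem:moment} given the selected pair and average over the selection. By~\eqref{eq:good} and $1-z\le\exp(-z)$,
\[
S_n=\prod_{\tau<i\le n\wedge T'}\hat f_i^{-s}\exp\big[s\{\gamma-c(s+\varepsilon_i)\}\big]
\]
is a nonnegative supermartingale under $Q$, with $S_0=1$. Let $R=\sup_n\log S_n\ge0$. Ville's inequality gives $Q(R\ge z)\le\exp(-z)$, so $\E_Q[R]\le1$. For $n\le T'$, the bounds $\log S_n\le R$ and $\sum_{i\le n}\varepsilon_i\le\sqrt n/2\le sn+1/s$ give
\[
\sum_{\tau<i\le n}\log\hat f_i\ge(\gamma-2cs)\,n-\gamma\tau-\frac{c+R}s .
\]
In~\eqref{eq:W} keep only $b\in[1-2s,1-s]$. For these $b$, the factor $1-b+b\hat f_i$ is at least $s$ and at least $(1-2s)\hat f_i$. Using the first bound for $i\le\tau$ and the second afterwards, we get
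\[
W_n\ge s^{1+\tau}(1-2s)^n\prod_{\tau<i\le n}\hat f_i .
\]
Since $\log s\ge-1/s$, $\log(1-2s)\ge-4s$ and $\gamma\le c$, the last two displays give~\eqref{eq:line} with $C=2c+4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} Write $T=T_\alpha$. We may assume that $\E_Q[T]<\infty$ and that the design $r_0$ is used after time $T$. Fix $k\in K$. Let $f_i$ be the factor $f(X_i)$ of Lemma~\ref{lem:best} for the design $r_i$ and its smallest best bet, and put $\Lambda_n=\prod_{i\le n}f_i$. Let $\tilde Q$ be the law of the same procedure when its $i$th observation comes from $\tilde Q_{r_i}$. By Lemma~\ref{lem:best}, $\tilde Q\in\cN_k$.

At each step, $\tilde Q_{r_i}$ gives an observation at least $1/f_i$ times its mass under $Q$. By induction, $\E_Q[\ind_E/\Lambda_n]\le\tilde Q(E)$ for $E\in\cF_n$. Let $A$ be the event that $D$ is declared. Taking $E=A\cap\{T=n\}$ and $E=A^c\cap\{T=n\}$ and summing over $n$ gives
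\[
\E_Q\big[\exp(L\ind_A)/\Lambda_T\big]\le\tilde Q(A)/\alpha+\tilde Q(A^c)\le2 .
\]
By Jensen's inequality,
\[
(1-\varpi)L-\log2\le\E_Q[\log\Lambda_T]=\E_Q\Big[\sum_{i\le T}G_k(r_i)\Big].
\]
The equality follows by conditioning each term on all that precedes its draw. Fubini's theorem applies because $|\log f_i|\le f_i+1/f_i$ has conditional mean at most $M_0+1$. For a fixed design $r$ the right side is $G_k(r)\E_Q[T]$. In general, average over $k\in K$ with weights that attain $\Gamma_D$. The averaged right side is at most $\Gamma_D\E_Q[T]$.

\medskip\noindent
\emph{Part (d).} Let $\tau$ be the first time at which every candidate has been drawn. To define it, continue drawing from $r_0$ after SOLD stops. Whatever the past, step $i$ draws a given candidate with probability at least $\varepsilon_i/N$. Hence $Q(\tau>n)\le N\exp\{-\sqrt n/(4N)\}$, and $\E_Q[\tau]$ is bounded uniformly in $\alpha$.

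For $k\in K$, let $T_k'$ be the first time at which test $k$ rejects or SOLD stops, so that $T_\alpha=\max_{k\in K}T_k'$. If $\tau<i\le T_k'$, then $\hat F_i$ consists of the true outcomes, so $\hat\theta_i=\theta$ and test $k$ takes a best bet. The selection then either comes from~\eqref{eq:game} with $\hat\Gamma=\Gamma_D$, or maximises $G_k$, and $\max_rG_k(r)\ge\Gamma_D$. In both cases~\eqref{eq:good} holds with $\gamma=\Gamma_D$.

Apply Proposition~\ref{prop:line} to each $k\in K$, and let $C$ be the largest of the constants. Since $W_n^{(k)}<2/\alpha$ for all $n<T_k'$, we get, for $0<s\le\gamma/(2C)$, which is less than $1/4$,
\begin{equation}\label{eq:T}
T_\alpha\le1+\frac1{\gamma-Cs}\Big\{L+\log2+\frac{C(1+\tau)+\sum_{k\in K}R_k}s\Big\}.
\end{equation}
Take expectations and use $1/(\gamma-Cs)\le1/\gamma+2Cs/\gamma^2$. This gives $\E_Q[T_\alpha]\le L/\gamma+O(sL+1/s)$, and the choice $s=\min\{\gamma/(2C),L^{-1/2}\}$ proves the upper bound.

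In particular, SOLD reaches a decision almost surely. Exactly two of the four null hypotheses are true, and a wrong decision rejects one of them. For these two tests $Q\in\cN_k$ by~\eqref{eq:mean}, so by~\eqref{eq:valid} SOLD declares $D$ with probability at least $1-\alpha$. By~\eqref{eq:valid} again, part (a) applies with $\varpi=\alpha$. The lower bound follows because $\alpha L+\log2\le2$.

\medskip\noindent
\emph{Part (c).} Let the single test run for ever, so that the run does not depend on $\alpha$. With $\tau$ as above, $T'=\infty$ and $\gamma=G^\star$, Proposition~\ref{prop:line} gives~\eqref{eq:T} and hence the upper bound on the mean. Now $\tau$ and $R_1$ do not depend on $\alpha$, so~\eqref{eq:T} also gives $\limsup_{\alpha\to0}T_\alpha/L\le1/(G^\star-Cs)$ almost surely. Let $s\to0$ along a sequence. The lower bound is part (a) with $\varpi=0$, which applies by~\eqref{eq:valid}.

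\medskip\noindent
\emph{Part (b).} Let $\lambda$ be a best bet for $r$, and put $\beta=\lambda B(r)$. Then $0<\beta\le1$, because $G_1(r)>0$. Restricting~\eqref{eq:W} to $b\le\beta$ and rescaling $b$ shows that $W_n$ is at least $\beta$ times the wealth with base bet $\lambda$. Proposition~\ref{prop:line} applies to the latter with $\varepsilon_i=0$, $\tau=0$, $T'=\infty$ and $\gamma=G_1(r)$. So~\eqref{eq:T} holds with $\log(1/\beta)$ in place of $\log2$, and we conclude as in part (d). \qed

\subsection{Proof of Proposition~\ref{prop:design}}

We drop the subscript $\bar F$. The bounds~\eqref{eq:bounds} hold for every $\bar F$.

\medskip\noindent
\emph{Part (a).} By~\eqref{eq:adm} and~\eqref{eq:bounds}, the admissible pairs form a compact set. Prompt $x$ contributes $r(x)\E[\log\{a+\lambda e/r(x)\}\mid x]$ to $Ng(r,\lambda)$. Where $r(x)>0$, this is upper semicontinuous by Fatou's lemma. Where $r(x)=0$ it is zero, and at nearby pairs it is at most $r(x)\log\{M_0+M_0/r(x)\}$, which tends to zero. So $g$ is upper semicontinuous on a compact set. Its maximum $G$ over $\lambda$ is therefore attained and upper semicontinuous, and $0\le G\le\log M_0$. Finally, $\max_r\sum_kw_kG_k(r)$ is Lipschitz in $w$, so it has a minimiser.

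\medskip\noindent
\emph{Part (b).} Suppose that $w^\star<1$. For $w>w^\star$, a maximiser $r$ of $J_w$ has $J_w(r)\ge\hat\Gamma\ge J_{w^\star}(r)$. This forces $G_3(r)\ge G_4(r)$, and so $G_3(r)\ge\hat\Gamma$. Let $r_a$ be a limit point of these maximisers as $w\downarrow w^\star$. By (a), $J_{w^\star}(r_a)=\hat\Gamma$ and $G_3(r_a)\ge\hat\Gamma$, whence $G_4(r_a)\le\hat\Gamma$. Symmetrically, if $w^\star>0$, there is a maximiser $r_b$ of $J_{w^\star}$ with $G_4(r_b)\ge\hat\Gamma\ge G_3(r_b)$. If $w^\star=0$, the smaller growth rate of $r_a$ is $\hat\Gamma$, and if $w^\star=1$ the same holds for $r_b$. Otherwise $G_3-G_4$ is nonnegative at $r_a$ and nonpositive at $r_b$, so some randomisation between them gives it mean zero.

\medskip\noindent
\emph{Part (c).} As $\E_P[h]>0$, every admissible pair has $a>0$. By~\eqref{eq:basic} and~\eqref{eq:adm}, the substitution $t=\lambda/a$ identifies the admissible pairs with the pairs $(r,\lambda_t)$ such that $t\ge0$ and $r\ge th$. For $t>0$,
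\[
g(r,\lambda_t)=-\log(1-t\Delta)+\E_P[\phi_X(r(X))],\qquad\phi_x(z)=z\,\E[\log(1+te/z)\mid x],
\]
with $\phi_x(0)=0$. The function $\phi_x$ is continuous from $[th(x),\infty)$ to $[-\infty,\infty)$, and in the interior $\phi_x'(z)=\Psi_x(t/z)$.

Since $\Psi_x'(v)=\E[ve^2/(1+ve)^2\mid x]$, there are two cases. If $e=0$ almost surely at $x$, then $\Psi_x=0$ and $1/v_x(\nu)=h(x)$. Otherwise $\Psi_x$ increases strictly from $0$, and $1/v_x(\nu)$ moves continuously from $\infty$ to $h(x)$ as $\nu$ goes from $0$ to $\infty$. The second case occurs for some $x$, so if $t\E_P[h]<1$, some $\nu>0$ gives $\E_P[r^t]=1$. By the sign of its derivative, $\phi_x(z)-\nu z$ has its unique maximum over $z\ge th(x)$ at $r^t(x)$. Averaging over $x$ proves the first claim. If $t\E_P[h]=1$, then $th$ is the only design with $r\ge th$.

By the proof of (a), $g$ attains its maximum over the admissible pairs. If the null hypothesis fails under $\bar F$, a small bet with $r_0$ shows that this maximum is positive. A maximising pair then has $t>0$, so it is of the form $(r^t,\lambda_t)$, and the last claim follows. \qed

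\end{document}
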